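# Lost Sales with Correlated, Noncrossing Lead Times: The Limits of Convexity for Base-Stock Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a periodic-review lost-sales system under a base-stock policy. Lead times are stationary, bounded, and independent of demand, and orders never cross. Janakiraman and Roundy (2004) proved that the average cost is convex in the base-stock level under Kaplan's lead-time model. We show that this hypothesis cannot be dropped for any i.i.d. integer demand with finite positive mean. For each such demand distribution, lead times that take two adjacent values can produce arbitrarily many local minima at suitable cost rates. With long, periodic lead times, the rescaled on-hand inventory can approximate any continuous nondecreasing function that vanishes at zero. We also find the exact worst-case ratio of a local minimum to the global minimum. Let $\Delta$ bound the on-hand holding cost rate times the range of the conditional mean lead time, divided by the lost-sales cost. The ratio is $1/(1-\Delta)$ if $\Delta<1$ and is unbounded otherwise. Finally, if lead times are positive and the number of outstanding orders is Markov, convexity holds for all periodic demands exactly when the conditional mean lead time is constant.

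*Subject classifications:* inventory/production: lost sales; base-stock policies; correlated lead times; counterexamples; worst-case analysis.

## 1. Introduction

A single stocking point restores its inventory position to $S$ in every period and loses the demand that it cannot fill. Its orders arrive after random delays, in the sequence in which they were placed. Janakiraman and Roundy (2004) showed that sales in such a system are concave in $S$. To obtain the convexity of on-hand inventory they added the assumption of Kaplan (1970), under which past deliveries carry no information about the next lead time. We ask how much of their conclusion survives without this assumption.

We begin with a positive result. If past deliveries have only a limited effect on the expected lead time of the next order, then every local minimum of the average cost is within an explicit factor of the global minimum. If they have no effect, the cost is convex.

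Three constructions then mark the limits of this result. First, suppose that lead times are positive and that the number of outstanding orders is a Markov chain. Any effect of past deliveries on the expected lead time then destroys convexity for some periodic demand. Independent demands suffice if the longest lead time is less than twice the shortest.

Second, no choice of demand distribution restores convexity. For every i.i.d. integer demand with finite positive mean, including Poisson demand, we construct lead times with two large adjacent values for which the cost has as many local minima as we please. Independent lead times with the same two values satisfy Kaplan's assumption, so the failure is due to dependence alone.

Third, for the same demand distributions, long periodic lead times can give the on-hand inventory essentially any nondecreasing shape. It follows that the factor in our positive result is exact, and that outside its range a local search can be arbitrarily bad.

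## 2. Motivation and Literature Survey

Karush (1957) proved that the rate of lost sales is convex in the base-stock level for Poisson demand and independent lead times. Wolff and Wang (2002) and Papier et al. (2007) extended this property of loss systems to more general arrival processes. Downs et al. (2001) established convexity of the cost under periodic review with a constant lead time.

Janakiraman and Roundy (2004) is the work closest to ours. Their Theorems 8 and 12 give convexity of the discounted and average costs under Kaplan's model. Their Example 1 exhibits one five-period path of demands and noncrossing lead times on which convexity fails. Such paths also occur within Kaplan's model, where averaging removes their effect. The example therefore leaves open whether the average cost is convex for all stationary noncrossing lead times.

Convexity has since become a basic tool for learning base-stock levels from sales data. See Huh et al. (2009), Agrawal and Jia (2022), and Amiri et al. (2026), all of which assume a constant lead time.

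Zipkin (1986) and Song and Zipkin (1996) modeled supply systems in which orders stay in sequence but supply conditions persist over time. With backorders, this persistence does not affect convexity. On-hand inventory is then $(S-Z)^+$ for a random variable $Z$ that does not depend on $S$. One might expect convexity to hold in steady state with lost sales as well. We know of no earlier steady-state counterexample, characterization, or sharp bound on local minima for these lead times.

We borrow three ideas. Ranking the units, as we do in §4.2, is the classical ordered-entry device for loss systems. The exponential drift estimates in §4.3 are in the style of Hajek (1982). The constructions in §4.3 and §5 make units queue behind a slow order, much as platoons form behind slow particles in Krug and Ferrari (1996).

## 3. Problem Definition

The demands $D_n$ and the level $S$ are nonnegative integers. The system starts period 0 with $S$ units on hand and nothing on order. In period $n$ it orders, receives the deliveries that are due, and then sells as much of $D_n$ as it can. Let $y_n(S)$ be the quantity sold and $i_n(S)$ the quantity left on hand.

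The order placed in period $n$ has lead time $L(n)$. The sales of period $n$ are reordered in period $n+1$, so they are back on hand in period $n+T_n$, where
$$T_n=1+L(n+1).$$
We call $T_n$ the *return time*, and we identify a unit with its replacement.

**Assumption 1.** *The sequence $(L(n):n\in\mathbb Z)$ is a nonnegative, integer-valued function of a stationary, irreducible, finite Markov chain that is independent of the demands. Moreover, $n+L(n)$ is nondecreasing.*

We call such lead-time processes *admissible*. They include Kaplan's model with bounded lead times, and periodic noncrossing schedules with a uniformly random phase.

**Assumption 2.** *The demands are i.i.d. with mean $\mu\in(0,\infty)$.*

In §4.1 and §4.2 we also allow a deterministic periodic demand sequence, with average $\mu$.

Let $A_n$ be the number of $m<n$ with $m+T_m>n$. This is the number of outstanding orders, counting those of size zero. Because orders do not cross,
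$$y_n=\min\Bigl(D_n,\ S-\sum_{m=n-A_n}^{n-1}y_m\Bigr), \tag{3.1}$$
where $y_m=0$ for $m<0$. Also, for $t\ge1$, we have $T_n>t$ if and only if $A_{n+t}\ge t$. Kaplan's model is the case $A_n=\min(A_{n-1}+1,\rho_n)$ with i.i.d. variables $\rho_n$.

Let $Y(S)$, $I(S)$, and $Q(S)$ be the long-run averages of $E[y_n]$, $E[i_n]$, and $E[y_nT_n]$. They exist because the system is a finite Markov chain for each $S$. A unit sold in period $n$ is absent at the end of exactly $T_n$ periods, so $I=S-Q$.

We use the cost model of Janakiraman and Roundy. It charges $h_1\ge0$ on the end-of-period inventory position, $h_2\ge0$ on inventory on hand, and $p>0$ on lost sales. The average cost is
$$C(S)=h_1(S-Y(S))+h_2(S-Q(S))+p(\mu-Y(S)). \tag{3.2}$$
We write $C^*=\inf_S C(S)$. *Convex* means that the increments are nondecreasing. A *local minimizer* is a level that costs no more than any adjacent level.

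We use the following facts (Janakiraman and Roundy 2004, Lemmas 1 and 3). On every noncrossing sample path that starts with $S$ on hand and nothing on order, $y_n(S)$ and $i_n(S)$ are nondecreasing in $S$, and $y_0(S)+\dots+y_n(S)$ is concave in $S$. In particular, $Y$ is concave and $I$ is nondecreasing.

## 4. Analytical Results

In §4.1 we bound the cost of a local minimizer and give a sufficient condition for convexity. In §4.2 we show that the condition is necessary when $(A_n)$ is Markov and lead times are positive. In §4.3 we construct counterexamples for every demand distribution.

### 4.1. A Bound on Local Minima

Let $M_n=E[T_n\mid A_m,\ m\le n]$ be the expected return time given the delivery history. Let $\tau_-$ and $\tau_+$ be its essential infimum and supremum, and put
$$\sigma=\tau_+-\tau_-.$$
Then $\sigma$ is at most the difference between the longest and shortest lead times. It is zero in Kaplan's model. Part (a) of the next theorem uses the argument of Janakiraman and Roundy's Lemma 6, with a conditional mean in place of independence.

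**Theorem 1.** *Let the lead times be admissible and the demands i.i.d. or periodic.*

(a) *If $\sigma=0$, then $C$ is convex.*

(b) *If $h_2\sigma/p\le\Delta<1$, then every local minimizer $S_0$ satisfies $C(S_0)\le C^*/(1-\Delta)$.*

**Proof.** Put $\theta_k=Y(k)-Y(k-1)$, which is nonnegative and nonincreasing in $k$. By (3.1), $y_n$ is a function of the demands and of $A_0,\dots,A_n$. Hence $E[y_nT_n]=E[y_nM_n]$. Since $y_n(k)\ge y_n(k-1)$, there is a $\tau_k\in[\tau_-,\tau_+]$ with $Q(k)-Q(k-1)=\tau_k\theta_k$. Thus
$$C(k)-C(k-1)=h_1+h_2-(p+h_1+h_2\tau_k)\theta_k .$$
This proves (a).

For (b), the inequality $C(S_0+1)\ge C(S_0)$ gives $h_1+h_2\ge(p+h_1+h_2\tau_-)\theta_k$ for all $k>S_0$. For these $k$ we get $C(k)-C(k-1)\ge-h_2\sigma\theta_k$. So for $S>S_0$,
$$C(S_0)-C(S)\le h_2\sigma(\mu-Y(S_0))\le\Delta\, C(S_0).$$

If $S_0\ge1$, the inequality $C(S_0)\le C(S_0-1)$ gives $h_1+h_2\le(p+h_1+h_2\tau_+)\theta_k$ for all $k\le S_0$. For these $k$ we get $C(k)-C(k-1)\le h_2\sigma\theta_k$. So for $S<S_0$,
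$$C(S_0)-C(S)\le h_2\sigma(\mu-Y(S))\le\Delta\, C(S).$$
The result follows because $1+\Delta\le1/(1-\Delta)$. □

### 4.2. The Markov Lead-Time Model

In Kaplan's model, $(A_n)$ is a Markov chain with transitions of a special form. We now allow any transitions with $A_{n+1}\le A_n+1$. Let $a_-$ and $a_+$ be the smallest and largest values of $A_n$. They are also the shortest and longest lead times.

**Theorem 2.** *Let the lead times be admissible, with $(A_n)$ an irreducible Markov chain and $a_-\ge1$. Fix any cost parameters with $h_2>0$.*

(a) *$C$ is convex for every periodic demand sequence if and only if $\sigma=0$.*

(b) *If $a_+<2a_-$, then $C$ is convex for every i.i.d. demand distribution if and only if $\sigma=0$. When $\sigma>0$, it fails to be convex for a distribution on four points, one of which is zero.*

**Proof.** Sufficiency is Theorem 1(a). Suppose that $\sigma>0$. By the Markov property, $M_n=M(A_n)$ for a nonconstant function $M$. By irreducibility, some state $a$ that minimizes $M$ leads with positive probability to a state that does not. Therefore
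$$M^+(a):=E[T_1\mid A_0=a]=E[M(A_1)\mid A_0=a]>M(a). \tag{4.1}$$

(a) Put $B=a_++1$. Let one demand cycle consist of $a_+$ ones, then $B$ twice, and then $a_+$ zeros. Each cycle has length $2B$ and begins with all units on hand. Number its periods so that the two large demands occur in periods 0 and 1.

For $a_+\le S\le2B$, all the unit demands are met, and $y_0=\min(S-A_0,B)$. Since $A_1\ge1$, the stock available in period 1 is
$$S-y_0-(A_1-1)\le\max(A_0,S-B)\le B.$$
Hence $y_1=S-y_0-A_1+1$. On this range of $S$, total sales in the cycle are affine in $S$, and $\sum y_nT_n$ is an affine function minus $(T_1-T_0)y_0$.

The second difference of $y_0$ at $S=B+a$ is $-\mathbf 1\{A_0=a\}$. By (3.2) and (4.1), the second difference of $C$ there is
$$-\frac{h_2}{2B}\,P(A_0=a)\,\bigl(M^+(a)-M(a)\bigr)<0.$$

(b) Take an unlimited supply of units numbered $1,2,\dots$, and always sell the lowest-numbered units on hand. For every $S$, units $1,\dots,S$ then behave as the system with level $S$. Put $r_n=p+h_1+h_2T_n$, and let $\Phi_k$ be the long-run average of $E[r_n\mathbf 1\{\text{unit }k\text{ is sold in period }n\}]$. By (3.2),
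$$C(k)-C(k-1)=h_1+h_2-\Phi_k.$$
It suffices to arrange that $\Phi_{k+1}>\Phi_k$ for some $k$.

Let $\xi_n$ be i.i.d. on $\{0,1,a+1\}$, and now put $B=(a+1)(a_++1)+1$. Independently in each period, let $D_n=B$ with probability $\varepsilon$, and $D_n=\xi_n$ otherwise. When unit $k$ is sold, units $1,\dots,k$ are all absent at the end of that period. So a unit $k\ge B$ can be sold only while a demand of size $B$ is outstanding.

Consider such a demand, say in period 0, with no other within $2(a_++1)$ periods of it. All units numbered $B$ or more are on hand when it occurs. At the end of period $t\in[0,T_0)$, the number of absent units is $B+U_t$, where
$$U_t=\sum_{t-A_t\le m\le t,\ m\ne0}\xi_m .$$
For $j\ge0$, unit $B+j$ is therefore first sold in period
$$\nu_j=\min\{t\in[0,T_0):U_t\ge j\},$$
with $\min\emptyset=\infty$. It cannot return before period $T_0$, so it is sold at most once in $[0,T_0)$. The large demands that are not isolated in this way have rate $O(\varepsilon^2)$. Hence
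$$\Phi_{B+j}=\varepsilon\phi_j+O(\varepsilon^2),\qquad \phi_j=E[r_{\nu_j};\ \nu_j<\infty].$$

We show that $\phi_{a+1}>\phi_a$. Both are polynomials in the probabilities of $\xi_0$, so we may first take $P(\xi_0=0)=0$ and add a small mass at zero afterward. Let $P(\xi_0=1)=\eta$ and $P(\xi_0=a+1)=1-\eta$.

Write $\nu=\nu_a$ and $\Omega=\{\nu<\infty,\ U_\nu=a\}$. Outside $\Omega$ we have $\nu_{a+1}=\nu_a$. On $\Omega$ we have $U_t\le a$ for all $0\le t\le\nu$, so every term in these sums equals 1. As $U_\nu$ has $A_\nu$ terms, $A_\nu=a$ on $\Omega$. The case $\nu=0$ shows that $P(\Omega)\ge P(A_0=a)\eta^a$.

On $\Omega$, if $\xi_{\nu+1}=a+1$ and $T_0>\nu+1$, then $\nu_{a+1}=\nu+1$. If instead $T_0=\nu+1$, then $\nu\ge a_-$. Since also $A_0\ge a_-$, this forces $\xi_m=1$ for $0<|m|\le a_-$, an event of probability $\eta^{2a_-}\le\eta^{a+1}$. The strong Markov property at $\nu$ now gives
$$\phi_{a+1}-\phi_a\ge P(\Omega)\Bigl[(1-\eta)\bigl(p+h_1+h_2M^+(a)\bigr)-\bigl(p+h_1+h_2M(a)\bigr)\Bigr]-O(\eta^{a+1}).$$
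By (4.1), this is positive for small $\eta$. Taking $\varepsilon$ small completes the proof. □

**Example 1.** Let $L(n)$ be an irreducible Markov chain on $\{\ell,\ell+1\}$, with $\ell\ge2$ and one-step autocorrelation $\varrho$. Then $A_n=L(n-\ell)$ and $\sigma=|\varrho|^{\ell+1}$. For $h_2>0$, the cost is convex for all i.i.d. demands if and only if the lead times are independent. □

**Remarks.** The condition $\sigma=0$ is strictly weaker than Kaplan's. Let $(A_n)$ move from 2 to 3, and from either 1 or 3 to 1 or 2 with equal probabilities. Then $T_0=2+\mathbf 1\{A_2\ge2\}+\mathbf 1\{A_3=3\}$ has conditional mean 3 from every state. This is not a Kaplan chain, because the probability of moving to state 1 depends on the current state.

The condition $a_-\ge1$ cannot be omitted. If lead times lie in $\{0,1\}$, each maximal run of periods with $T_n=2$ starts with all units on hand. Sales within the run are concave in $S$. So $Q$ is concave and $C$ is convex, whatever the dependence.

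### 4.3. Lead Times with Two Values

The demands in Theorem 2 were tailored to the lead times. We now fix an arbitrary demand distribution satisfying Assumption 2 and tailor the lead times to it.

The idea is to trap the units in a group that circulates at a fixed speed. A unit with a shorter return time must then spend longer on the shelf. As $S$ grows, the group extends into regions where the mean return time is alternately long and short.

For a period $t$, let $\langle t\rangle$ be the first period at or after $t$ with positive demand. Let $G$ have the geometric distribution of $\langle t\rangle-t$, and put
$$w=E[G]=P(D_0=0)/P(D_0>0).$$
A *profile* is a function $q$ on $\mathbb R$ with $q(u)=1$ for $u<0$ and $q(u)\in\{0,\frac12\}$ for $u\ge0$. Given a profile and a large integer $\ell$, put $v=\ell+w+\frac34$ and define the return times as follows.

1. Divide time into *epochs* of $\ell^3$ periods, with a uniformly random offset. Number the periods of each epoch from 0.
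2. For each epoch, draw $\varphi$ independently and uniformly from $\{2\ell,\dots,3\ell-1\}$. Let $u(n)\in[-v/2,v/2)$ be congruent to $n-\varphi$ modulo $v$.
3. Given these choices, let the $T_n$ be independent, with $T_n=\ell+1$ with probability $q(u(n))$ and $T_n=\ell$ otherwise.

This process is admissible. The underlying chain records the position in the epoch, $\varphi$, and $T_n$. Orders whose lead times differ by at most one cannot cross.

Fix $S\ge1$ and one epoch, and condition on the offset and on the state at the start of the epoch. All estimates below are for $\ell\to\infty$. They are uniform in that state and in the profile, but may depend on $S$.

In this subsection units are sold first-in, first-out, with simultaneous returns taken in order of sale. The units are then sold in a fixed cyclic order. Call the first $S$ sales after time $\varphi-\ell/2$ *round 0*, the next $S$ sales *round 1*, and so on. Let $t_{r,k}$ be the period of the $k$th sale in round $r$, and put
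$$X_{r,k}=t_{r,k}-\varphi-rv,\qquad R=\lfloor(\ell^3-4\ell)/v\rfloor\sim\ell^2 .$$

Let $\Gamma_0$ be the event that $|X_{0,k}|\le\ell/2-\sqrt\ell$ for all $k$. For $r\ge1$, let $\Gamma_r$ be the event that $\Gamma_{r-1}$ holds and $|X_{r,k}|<\ell/2$ for all $k$. If $r\le R$ and $|X_{r,k}|<\ell/2$, then $t_{r,k}$ lies in the epoch and $u(t_{r,k})=X_{r,k}$.

**Lemma 3.** *There are constants $\alpha>0$ and $c_1\le c_2\le\cdots$, depending only on the demand distribution, such that for all but $O(\ell)$ of the rounds $1\le r\le R$ and all $k\le S$,*
$$E[e^{\alpha X_{r,k}};\Gamma_{r-1}]\le2c_S,\qquad E[e^{-\alpha X_{r,k}};\Gamma_{r-1}]\le2c_1 .$$
*Moreover, $P(\Gamma_R)\to1$.*

**Proof.** We first show that $P(\Gamma_0)\to1$. Let $b_i\in[0,\ell]$ be the first period of the epoch in which unit $i$ is on hand. With probability tending to one, the first $5\ell$ periods contain no run of $\lceil\ell^{1/4}\rceil$ zero demands. A unit on hand is sold within $S$ periods of positive demand. On this event, therefore, the successive sales of unit $i$ up to period $4\ell$ occur at $b_i+j\ell+O(\ell^{1/4})$, $j=0,1,\dots$.

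With probability $1-O(\ell^{-1/2})$, no point $b_i+j\ell$ lies within $2\sqrt\ell$ of $\varphi\pm\ell/2$. Each unit is then sold exactly once between these two endpoints, at distance at least $\sqrt\ell$ from both. So $\Gamma_0$ holds.

Next we bound the motion from one round to the next. For $r\ge1$ and $t=t_{r-1,k}$, put
$$\hat X_{r,k}=\langle t+T_t\rangle-\varphi-rv .$$
A unit cannot be sold before the first positive demand at or after its return. It is sold, at the latest, at the first positive demand that finds it on hand with its predecessor already gone. Hence $X_{r,k}\ge\hat X_{r,k}$, and for $k\ge2$,
$$X_{r,k}\le\max(\hat X_{r,k},\ X_{r,k-1}+1+G'), \tag{4.2}$$
where $G'=\langle t_{r,k-1}+1\rangle-(t_{r,k-1}+1)$. The variable $G'$ is distributed as $G$ and is independent of the history through period $t_{r,k-1}$.

On $\Gamma_{r-1}$ we have $t_{r-1,S}-t_{r-1,1}<\ell$. Round $r-1$ thus ends before its first unit returns, and $X_{r,1}=\hat X_{r,1}$.

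Suppose that $r\le R$ and $|X_{r-1,k}|<\ell/2$. Condition on $\varphi$, the demands through period $t_{r-1,k}$, and the return times of earlier periods. Then $\hat X_{r,k}-X_{r-1,k}$ is distributed as
$$J=\beta+G-w-\tfrac34,$$
where $\beta$ is Bernoulli with mean $q(X_{r-1,k})$ and is independent of $G$. The mean of $J$ is $\frac14$ if $X_{r-1,k}<0$, and at most $-\frac14$ otherwise.

Since $G$ has an exponential moment, we can choose $\alpha>0$ and $\gamma\in(0,1)$ so that $E[e^{-\alpha J}]\le\gamma^2$ in the first case and $E[e^{\alpha J}]\le\gamma^2$ in the second. Put
$$b=\max\bigl(E[e^{\alpha(1+G)}],\ e^{\alpha(w+1)}\bigr),$$
which bounds $E[e^{\pm\alpha J}]$ in both cases.

Write $m^\pm_{r,k}=E[e^{\pm\alpha X_{r,k}};\Gamma_{r-1}]$ for $r,k\ge1$. Set $m^\pm_{0,k}=\Lambda:=e^{\alpha(\ell/2-\sqrt\ell)}$ and $m^+_{r,0}=0$. Enlarge $\Gamma_{r-1}$ by discarding its conditions on $X_{r-1,j}$ for $j\ne k$. The enlarged event is known in period $t_{r-1,k}$, so the preceding estimates give
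$$E[e^{\pm\alpha\hat X_{r,k}};\Gamma_{r-1}]\le\gamma^2m^\pm_{r-1,k}+b .$$
Together with (4.2) and $X_{r,k}\ge\hat X_{r,k}$, this yields
$$m^+_{r,k}\le\gamma^2m^+_{r-1,k}+b+b\,m^+_{r,k-1},\qquad m^-_{r,k}\le\gamma^2m^-_{r-1,k}+b .$$

Define $c_0=0$ and $c_k=b(1+c_{k-1})/(1-\gamma)$. Induction on $r$ and $k$ gives
$$m^+_{r,k}\le c_k(1+\gamma^r\Lambda),\qquad m^-_{r,k}\le c_1(1+\gamma^r\Lambda).$$
Since $\gamma^r\Lambda\le1$ after $O(\ell)$ rounds, the two moment bounds follow.

Finally, Markov's inequality gives $P(\Gamma_{r-1}\setminus\Gamma_r)\le4Sc_Se^{-\alpha\sqrt\ell}$. Summing over $r\le R$ shows that $P(\Gamma_R)\to1$. □

We now compute sales and inventory over an epoch. Put
$$\bar q=\frac1{SR}\sum_{r=1}^R\sum_{k=1}^SE[q(X_{r,k});\Gamma_{r-1}].$$

**Lemma 4.** *Expected sales in the epoch are $S\ell^2(1+o(1))$. The expected sum of $i_n$ over the epoch is $S\ell^2(w+\frac34-\bar q+o(1))$.*

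**Proof.** Sales in the epoch never exceed $S\ell^2$, and on $\Gamma_R$ they are at least $SR$. This proves the first statement.

Let $W$ be the sum of $i_n$ over the epoch. It is at most $S$ times the number of periods in which stock is available. Each such period has a sale with conditional probability $P(D_0>0)$. The number of these periods is therefore stochastically bounded by a sum of $S\ell^2+1$ independent copies of $1+G$. Hence $E[W^2]=O(\ell^4)$. By Lemma 3 and the Cauchy–Schwarz inequality, $E[W;\Gamma_R^c]=o(\ell^2)$.

On $\Gamma_R$, the interval from $t_{0,k}$ to $t_{R,k}$ covers all but $O(\ell)$ periods of the epoch. Subtracting the time that each unit is absent gives
$$W=\sum_{k=1}^S\Bigl(t_{R,k}-t_{0,k}-\sum_{r=0}^{R-1}T_{t_{r,k}}\Bigr)+O(\ell)
=SR\bigl(w+\tfrac34\bigr)-\sum_{k=1}^S\sum_{r=0}^{R-1}(T_{t_{r,k}}-\ell)+O(\ell).$$
Each term in the last double sum lies in $\{0,1\}$, and its conditional mean is $q(X_{r,k})$ when $|X_{r,k}|<\ell/2$. Since $P(\Gamma_R)\to1$, the expectation of this sum on $\Gamma_R$ is $SR(\bar q+o(1))$. □

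The first of our two results for arbitrary demand distributions follows by choosing the profile.

**Theorem 5.** *Fix any demand distribution satisfying Assumption 2. Let $h_1=0$, $h_2>0$, and $p=h_2(w+\frac12)$. For every $m\ge1$ there are levels $0<S_1<\dots<S_{2m}$ with the following property. For every sufficiently large $\ell$, some admissible lead-time process with values in $\{\ell-1,\ell\}$ gives*
$$C(S_i)<C(0)\ \text{ for odd }i,\qquad C(S_i)>C(0)\ \text{ for even }i .$$
*In particular, $C$ has at least $m$ local minimizers, separated by levels of strictly higher cost.*

**Proof.** Put $S_0=0$, and choose $z_0>0$ with $2c_1e^{-\alpha z_0}\le\frac1{20}$. For $i=1,\dots,2m$, choose first $S_i>S_{i-1}$ and then $z_i>z_{i-1}$ so that
$$\mu(2z_{i-1}+1)\le S_i/20,\qquad 2c_{S_i}e^{-\alpha z_i}\le\tfrac1{20}.$$
Let $q=\frac12$ on $(z_{i-1},z_i]$ for odd $i$, and $q=0$ on the rest of $[0,\infty)$. The constants of Lemma 3 do not depend on $q$, so this choice is not circular.

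Take $S=S_i$ and a round $r$ to which the moment bounds of Lemma 3 apply. For each $k$, the events $\Gamma_{r-1}\cap\{X_{r,k}>z_i\}$ and $\Gamma_{r-1}\cap\{X_{r,k}<-z_{i-1}\}$ each have probability at most $\frac1{20}$. The number of $k$ with $|X_{r,k}|\le z_{i-1}$ is at most the total demand within distance $z_{i-1}$ of $\varphi+rv$. Its expectation is at most $S_i/20$. Therefore
$$\frac1S\sum_{k=1}^SP\bigl(\Gamma_{r-1},\ X_{r,k}\notin(z_{i-1},z_i]\bigr)\le\frac3{20}.$$
It follows that $\bar q\ge\frac{17}{40}-o(1)$ for odd $i$, and $\bar q\le\frac3{20}+o(1)$ for even $i$.

By (3.2), $C(S)-C(0)=h_2I(S)-pY(S)$. By Lemma 4, the expected sum of $h_2i_n-py_n$ over an epoch is
$$h_2S\ell^2\bigl(\tfrac14-\bar q+o(1)\bigr).$$
For large $\ell$ this is negative for odd $i$ and positive for even $i$, and it is bounded away from zero uniformly in the starting state. Averaging over epochs gives the stated inequalities. For each odd $i$, a minimizer of $C$ on $[S_{i-1},S_{i+1}]$ is interior and costs less than $C(0)$. □

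The local minima in Theorem 5 are shallow, since their depth is of order $1/\ell$. We next determine how bad a local minimum can be.

## 5. Worst-Case Results

We again fix any demand distribution satisfying Assumption 2. Let $N\ge2$, and let $g(0),\dots,g(N-1)$ be integers with
$$g(0)=0,\qquad 1\le g(u)\le g(u-1)+1\quad(u\ge1). \tag{5.1}$$
Divide time into *cycles* of $N$ *blocks*, each block consisting of $K$ periods, with a uniformly random offset. Let everything sold in block $u$ of a cycle return at the start of block $u-g(u)$ of the next cycle. By (5.1), $u-g(u)$ is nonnegative and nondecreasing, so this schedule is admissible. In block $u$,
$$K(N-g(u)-1)<T_n\le K(N-g(u)). \tag{5.2}$$

Measure quantities in multiples of $K\mu$, and put $s=S/(K\mu)$. Let $Z_j(u)$ be the sales in blocks $0,\dots,u$ of cycle $j$. Define
$$\delta_K=E\bigl|(D_1+\dots+D_K)/(K\mu)-1\bigr|,$$
which tends to zero by the law of large numbers. The next lemma says that sales become packed at the start of each cycle.

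**Lemma 6.** *For every $S$, every $u$, and all sufficiently large $j$,*
$$E\,|Z_j(u)-\min(u+1,s)|\le N^2\delta_K .$$

**Proof.** Let $d_{j,u}$ be the demand in block $u$ of cycle $j$, and put $e_j=\sum_u|d_{j,u}-1|$. No unit is sold twice in one cycle. Hence $Z_j(u)\le s$ and $Z_j(u)\le\min(u+1,s)+e_j$.

Let $V(u)$ equal $s$ minus those sales of cycle $j$ that return after block $u$ of cycle $j+1$. Then $V(N-1)=s$. For $u\le N-2$, the sales of blocks $0,\dots,u+1$ are back by block $u$, so
$$V(u)\ge s-Z_j(N-1)+Z_j(u+1)\ge Z_j(u+1).$$

Deliveries occur only at the starts of blocks. Therefore
$$Z_{j+1}(u)=\min\bigl(Z_{j+1}(u-1)+d_{j+1,u},\ V(u)\bigr),\qquad Z_{j+1}(-1)=0.$$
Unrolling this recursion gives
$$Z_{j+1}(u)\ge\min\Bigl(u+1,\ \min_{0\le u'\le u}\bigl(V(u')+u-u'\bigr)\Bigr)-e_{j+1}.$$

Suppose that $Z_j(u)\ge\min(u+1-a,s)-e$ for all $u$, where $a\ge1$ and $e\ge0$. The bounds on $V$ then give
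$$Z_{j+1}(u)\ge\min\bigl(u+1-(a-1),\,s\bigr)-e-e_{j+1}.$$
The supposition holds trivially with $a=N$ and $e=0$. After $N$ steps,
$$Z_{j+N}(u)\ge\min(u+1,s)-(e_{j+1}+\dots+e_{j+N}).$$
Each $e_j$ has mean $N\delta_K$, and the result follows. □

**Example 2.** Let demand be one unit per period. Take $K=1$, $N=7$, and $g=(0,1,2,3,1,1,1)$, so that the lead times repeat weekly as $6,5,4,3,5,5,5$. Here $\delta_K=0$, so the system eventually sells one unit on each of the first $\min(S,7)$ days of the week. Table 1 gives the costs for $h_1=0$, $h_2=2$, and $p=3$. There are strict local minima at $S=2$ and $S=7$. □

**Table 1.** Average inventory and cost in Example 2.

| $S$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $7I(S)$ | 0 | 0 | 1 | 3 | 6 | 7 | 8 | 9 | 16 |
| $7C(S)$ | 21 | 18 | 17 | 18 | 21 | 20 | 19 | 18 | 32 |

The function $I$ is always nondecreasing, with $I(0)=0$. We now show that, after rescaling, it can approximate any continuous function with these two properties. This holds even when the relative variation of the lead times is arbitrarily small.

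**Theorem 7.** *Fix any demand distribution satisfying Assumption 2, a continuous nondecreasing function $F$ on $[0,1]$ with $F(0)=0$, and $\varepsilon>0$. There are a number $c>0$, an arbitrarily large integer $\bar T$, and an admissible periodic lead-time process with $(1-\varepsilon)\bar T\le T_n\le\bar T$, such that for every level $S\le\mu\bar T$, writing $x=S/(\mu\bar T)$,*
$$\Bigl|\frac{Y(S)}\mu-x\Bigr|\le\varepsilon,\qquad\Bigl|\frac{I(S)}{c\mu}-F(x)\Bigr|\le\varepsilon .$$
*If $F$ has a positive continuous derivative $f$, we can also arrange that $\sigma\le c(\max f+\varepsilon)$.*

**Proof.** By uniform approximation, it suffices to treat $F$ with a positive continuous derivative $f$. Take $H\ge4/\varepsilon$, and put
$$g(u)=\min\bigl(u,\lceil Hf(u/N)\rceil\bigr),\qquad \bar T=KN,\qquad c=KH.$$
For large $N$, uniform continuity of $f$ gives (5.1). By (5.2), all return times lie within $K(H\max f+2)$ of $\bar T$ and do not exceed it. This proves the bound on $\sigma$ and, for large $N$, the bounds on $T_n$.

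Fix $N$ and let $K\to\infty$. By Lemma 6, the long-run expected sales in block $u$, in multiples of $K\mu$, equal $\min(1,(s-u)^+)+o(1)$, uniformly in $s=Nx$. These main terms sum to $s$, so $Y(S)/\mu=x+o(1)$. From $I=S-Q$ and (5.2),
$$\Bigl|\frac{I(S)}{K\mu}-\frac1N\int_0^{s}g(\lfloor u\rfloor)\,du\Bigr|\le1+o(1).$$

As $N\to\infty$, the quantity $(HN)^{-1}\int_0^{Nx}g(\lfloor u\rfloor)\,du$ differs from $F(x)$ by at most $1/H+o(1)$, uniformly in $x$. Since $2/H\le\varepsilon/2$, the result follows on choosing first $N$ and then $K$ large. □

Our last result shows that Theorem 1(b) cannot be improved for any demand distribution.

**Theorem 8.** *Fix any demand distribution satisfying Assumption 2, and $\Delta>0$. Consider all admissible lead-time processes and cost parameters with $h_2\sigma/p\le\Delta$, and all local minimizers $S_0$. Then*
$$\sup\frac{C(S_0)}{C^*}=\begin{cases}1/(1-\Delta),&\Delta<1,\\ \infty,&\Delta\ge1,\end{cases}$$
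*where $0/0$ is read as 1. For $\Delta>1$, the supremum is infinite even with $h_1=0$.*

**Proof.** The upper bound is Theorem 1(b). For the lower bound, take $0<\eta<\min(\Delta,1)/2$ and put $d=\min(\Delta,1+2\eta)$. Let $f$ equal $d-\eta$ on $[0,\eta]$, equal $\eta$ on $[2\eta,1]$, and be linear in between. Its integral $F$ satisfies $F(1)\le4\eta$.

Apply Theorem 7 with $\varepsilon\le\eta$, and set
$$h_2=1,\qquad p=c,\qquad h_1=(1-d+2\eta)\,p/\bar T .$$
Then $h_1\ge0$ and $h_2\sigma/p\le d\le\Delta$. If $\Delta>1$ and $\eta$ is small, then $h_1=0$.

Define
$$\psi(x)=1-(d-2\eta)x+F(x).$$
By (3.2), $C(S)/(p\mu)-\psi(x)$ tends to zero uniformly in $S\le\mu\bar T$ as $\varepsilon\to0$ and $\bar T\to\infty$. We have $\psi(x)=1+\eta x$ on $[0,\eta]$, and $\psi(1)\le1-d+6\eta$.

For small $\varepsilon$ and large $\bar T$, it follows that $C(\lfloor\eta\mu\bar T\rfloor)>C(0)$. A minimizer $S_0$ of $C$ on $\{0,\dots,\lfloor\eta\mu\bar T\rfloor\}$ is therefore a local minimizer, and $C(S_0)\ge(1-\eta)p\mu$. On the other hand,
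$$C^*\le C(\lfloor\mu\bar T\rfloor)\le(1-d+7\eta)p\mu .$$
The ratio is at least $(1-\eta)/(1-d+7\eta)$. Letting $\eta\to0$ completes the proof. □

## 6. Conclusion

Stationarity and the absence of order crossing do not make the base-stock cost convex. For every i.i.d. integer demand with finite positive mean, convexity can fail with lead times that take two adjacent values. For positive, bounded lead times with a Markov number of outstanding orders, a constant conditional mean lead time is exactly what is needed for convexity under all periodic demands.

Local search still has a guarantee when a lost sale costs more than holding a unit on hand for $\sigma$ periods. Its worst-case factor is $1/(1-\Delta)$, where $\Delta$ bounds $h_2\sigma/p$. No finite factor exists once $\Delta\ge1$. The examples that establish these lower bounds use long lead times with a highly structured memory.

We leave two questions open. One is whether the restriction $a_+<2a_-$ can be removed from Theorem 2(b). The other is whether, for positive lead times, $\sigma=0$ remains necessary when $(A_n)$ is not Markov.

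## References

Agrawal, S., R. Jia. 2022. Learning in structured MDPs with convex cost functions: Improved regret bounds for inventory management. *Oper. Res.* **70**(3) 1646–1664.

Amiri, N. H., S. R. Sinclair, M. Udenio. 2026. Non-stationary inventory control with lead times. arXiv:2602.05799.

Downs, B., R. Metters, J. Semple. 2001. Managing inventory with multiple products, lags in delivery, resource constraints and lost sales: A mathematical programming approach. *Management Sci.* **47**(3) 464–479.

Hajek, B. 1982. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* **14**(3) 502–525.

Huh, W. T., G. Janakiraman, J. A. Muckstadt, P. Rusmevichientong. 2009. An adaptive algorithm for finding the optimal base-stock policy in lost sales inventory systems with censored demand. *Math. Oper. Res.* **34**(2) 397–416.

Janakiraman, G., R. O. Roundy. 2004. Lost-sales problems with stochastic lead times: Convexity results for base-stock policies. *Oper. Res.* **52**(5) 795–803.

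Kaplan, R. 1970. A dynamic inventory model with stochastic lead times. *Management Sci.* **16**(7) 491–507.

Karush, W. 1957. A queuing model for an inventory problem. *Oper. Res.* **5**(5) 693–703.

Krug, J., P. A. Ferrari. 1996. Phase transitions in driven diffusive systems with random rates. *J. Phys. A* **29** L465–L471.

Papier, F., R. W. Wolff, U. W. Thonemann. 2007. On the convexity of loss probabilities when arrivals occur in batches and servers are heterogeneous. *Oper. Res. Lett.* **35** 467–471.

Song, J.-S., P. Zipkin. 1996. Inventory control with information about supply conditions. *Management Sci.* **42**(10) 1409–1419.

Wolff, R. W., C.-L. Wang. 2002. On the convexity of loss probabilities. *J. Appl. Probab.* **39**(2) 402–406.

Zipkin, P. 1986. Stochastic leadtimes in continuous-time inventory models. *Naval Res. Logist. Quart.* **33** 763–774.
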